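# The Exact Value of Context Diversity in Stochastic Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diverse contexts are known to make the regret of a linear contextual bandit bounded. We determine the best possible bound to first order. Let $\lambda$ measure the diversity of the optimal features, let $T\le\infty$ be the horizon, and put $H=\log\min\{T,1/\lambda\}$. For instances with a reward gap and non-redundant features, we give a convex program with value $G$ such that every consistent policy has regret at least $G-o(H)$, while one algorithm has regret at most $G+O(H^{3/4})$. Both bounds are uniform over horizons and over context distributions, finite or not. In general the algorithm must be given the context distribution. This is unavoidable: without it, the best achievable multiple of $G$ in dimension $d$ is $\Theta(\sqrt d)$.

## 1 Introduction

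A recommender system or a clinic serves many kinds of people. The action that is best for one of them also produces evidence about actions that look poor for another. Wu, Yang and Shen (2020) and Hao, Lattimore and Szepesvári (2020) turned this observation into a theorem: if the features of the optimal arms span the whole space, LinUCB has bounded regret.

That theorem does not say how much diversity is worth. An arbitrarily small perturbation of the features can make them span, and so can an arbitrarily rare context. Yet such a change cannot help the learner for a very long time. Classical asymptotic theory does not settle the question either. Its coefficient of $\log T$ drops to zero under any amount of diversity, and it ignores the probabilities of the contexts. Hao et al. point to this last defect as an open challenge.

In this paper we give one formula for the optimal regret that covers the bounded regime, the logarithmic regime and the transition between them. The idea is that each wrong parameter has its own horizon, the time that exploitation needs to expose it. The learner must pay to rule out that parameter until then, using only contexts that arrive in time.

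There are three contributions. First, for finitely many contexts of non-negligible probability, we identify the optimal regret, including its leading constant, and attain it without knowing the context distribution. Second, we do the same for every known context distribution, with error terms that do not depend on it. Third, we show that rare contexts make this optimum unattainable when the distribution is unknown, and that the loss is a factor of order exactly $\sqrt d$.

## 2 Problem Formulation

There are $K$ arms, and the contexts $c_t$ are i.i.d. with law $\nu$ on an arbitrary measurable space. Pulling arm $a_t$ yields $\langle\theta,x(a_t,c_t)\rangle+\eta_t$. The features $x(a,c)\in\mathbb R^d$ are known, $\theta$ is unknown, and the $\eta_t$ are independent standard Gaussians. Stacking parameters gives the model of Wu et al., which has one parameter per arm. We write $\Delta(a,c)$ for the gap of arm $a$ in context $c$, and $R_T$ for the expected regret.

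**Assumption 1.**

1. **Bounded parameters:** $\|x(a,c)\|\le1$ and $\|\theta\|\le S$.
2. **Reward gap:** each context has a unique best arm $a^*(c)$, and every other arm has gap at least $\Delta\in(0,1]$.
3. **Non-redundant features:** $\frac1K\sum_a\mathbb E[x(a,c)x(a,c)^\top]\succeq\kappa I$, with $\kappa>0$.

The last condition says that uniformly random arms would reveal $\theta$. It gives no lower bound on diversity, which concerns only the optimal features $x^*(c)=x(a^*(c),c)$. Put
$$\Sigma=\mathbb E[x^*(c)x^*(c)^\top],\qquad \lambda=\lambda_{\min}(\Sigma),\qquad H=\log\min\{T,1/\lambda\}.$$
We allow $\lambda=0$ or $T=\infty$, but not both. Constants $C$ and terms $o(H)$ depend on $d,K,S,\Delta,\kappa$, and not otherwise on $\nu$, the features, $\theta$ or $T$. We write $\log^+z=\log\max\{z,1\}$.

**Definition 1.** A policy is *consistent*, with modulus $\varphi\ge1$, if the following holds for all $\delta\in(0,1)$, all $\|\theta'\|\le1/\delta$ and all $t\le T$. Under $\theta'$, the expected number of the first $t$ rounds with instantaneous regret at least $\delta$ is at most $\varphi(\delta)t^\delta$.

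This is a locally uniform version of the Lai–Robbins condition. It counts only errors of size at least $\delta$ because $\theta'$ need not have a gap.

For $u\in\mathbb R^d$, let $q(u)$ be the probability that $a^*(c)$ is not optimal under $\theta+u$. A change of optimal arm in any context forces $\|u\|\ge\Delta/2$.

A *schedule* is a family of measurable functions $\alpha_t(a,c)\in[0,t]$, defined for $a\ne a^*(c)$ and nondecreasing in $t$. It describes cumulative exploration as a density with respect to $\nu$. Its information matrix and cost are
$$V_t(\alpha)=t\Sigma+\mathbb E\sum_{a\ne a^*(c)}\alpha_t(a,c)\,x(a,c)x(a,c)^\top,\qquad \operatorname{cost}(\alpha)=\mathbb E\sum_{a\ne a^*(c)}\alpha_T(a,c)\Delta(a,c),$$
where $\alpha_\infty=\lim_t\alpha_t$. Our benchmark is
$$G_T=\inf\Big\{\operatorname{cost}(\alpha):\ \tfrac12\|u\|^2_{V_t(\alpha)}\ge\log\big(\gamma\,t\,q(u)\big)\ \text{ for all }u\text{ and all }t\le T\Big\}.\tag{1}$$
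The constant $\gamma=\kappa\Delta^2/8$ serves only to make the constraints feasible at small $t$. Lemma 1 below shows that $G_T\le C(H+1)$.

## 3 Algorithm

The algorithm estimates the instance, follows the solution of (1) for that estimate, and checks that the evidence keeps pace with the risk.

**Algorithm 1 (Plan and Verify).** For $h=2,4,8,\dots$, put $m=\lceil h^{3/4}\rceil$ and run the following epoch.

1. **Safeguard.** Run a fresh copy of LinUCB for $n=\lceil\exp(h^{1/4})\rceil$ rounds, with ridge parameter $1$, error probability $1/n$ and norm bound $\sqrt{\log n}$.
2. **Pilot.** Pull uniformly random arms for $m$ rounds. Let $\tilde\theta$ be a least-squares estimate from these rounds, rounded to $h^{-1}\mathbb Z^d$, and let $\pi$ be its greedy rule. Set $\tilde\nu=\nu$ if $\nu$ is given. Otherwise let $\tilde\nu$ be the empirical law of the pilot contexts.
3. **Plan.** Form (1) for $(\tilde\theta,\tilde\nu)$, with $\gamma$ replaced by $1/h$. End the epoch if it is infeasible or if the estimate $\tilde H$ of $H$ exceeds $h$. Otherwise take a feasible $\alpha$ whose cost is within $1$ of the infimum.
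4. **Verify.** Restart the clock and put $t_k=m2^k$. Frame $0$ consists of $m$ uniformly random pulls. Frame $k\ge1$ is the interval $(t_{k-1},t_k]$. In frame $k$, make an *exploratory* pull of each $a\ne\pi(c)$ with probability
$$\frac{\alpha_{s_k}(a,c)-\alpha_{s_{k-1}}(a,c)}{t_{k-1}},\qquad s_k=\lfloor t_{k-1}/K\rfloor,\quad s_0=0,$$
and otherwise pull $\pi(c)$.

   Let $W_k$ and $\hat\theta_k$ be the design matrix and a least-squares estimate from frames $0,\dots,k$. Let $N_k(\theta')$ count the contexts in these frames for which $\pi$ is not optimal under $\theta'$. After frame $k$, end the epoch unless
$$\tfrac12\|\hat\theta_k-\theta'\|^2_{W_k}\ge f\big(\log^+N_k(\theta')\big)\quad\text{for all }\theta',\qquad f(z)=z+\sqrt z.\tag{2}$$
   Also end it upon the $h^2$-th exploratory pull.

**Proposition 1.** *Under any parameter and given any pilot, the expected number of rounds in frames $k\ge1$ in which $\pi(c_t)$ is not optimal is at most $C$. Algorithm 1 is consistent, with a modulus depending only on $d$. Its regret is $\tilde O(\sqrt t)$ under every parameter, with or without a gap.*

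**Remark.** The threshold in (2) depends on the alternative: $\theta'$ must be rejected only as firmly as the number of mistakes it would imply. Also, the arms pulled in Step 4 do not depend on the rewards of Step 4. The estimation error is therefore chi-squared, and no $\log\det$ term enters the leading constant.

## 4 Analysis: Finite Contexts

Suppose that there are finitely many contexts, each of probability at least $p$. Constants in this section may also depend on $p$. Define the horizon of the alternative $\theta+u$ by
$$\tau(u)=\min\{T,\ 1/\|u\|_\Sigma^2\}.$$
With sums over the suboptimal pairs $(a,c)$, let
$$F_T=\min_{\alpha\ge0}\Big\{\sum\alpha(a,c)\Delta(a,c):\ \tfrac12\sum\alpha(a,c)\langle x(a,c),u\rangle^2\ge\log(\gamma\tau(u))\ \text{ whenever }q(u)>0\Big\}.$$

**Theorem 1.** *Under Assumption 1, every consistent policy has $R_T\ge F_T-o(H)$, where the error depends on the policy only through its modulus. Algorithm 1, without being given $\nu$, has $R_T\le F_T+C(H+1)^{3/4}$.*

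The classical program charges $\log T$ for directions with $\Sigma u=0$ and nothing for the others. Theorem 1 charges each direction the logarithm of its own horizon.

For example, take $d=K$, a positive vector $\theta$ with gaps $\Delta_a=\theta_1-\theta_a>0$ for $a\ge2$, and $K$ equally likely contexts. Context $1$ is the ordinary bandit, $x(a,1)=e_a$. In context $a\ge2$, one arm has feature $(e_1+\sqrt{\lambda_a}\,e_a)/2$, where $\lambda_a\in(0,1]$, and the others have feature $0$. Then
$$F_\infty=\sum_{a\ge2}\frac{2}{\Delta_a}\log\frac1{\lambda_a}+O(\log(H+2)).\tag{3}$$
This is the Lai–Robbins formula with a separate horizon for each arm. In particular, the smallest eigenvalue alone does not determine the regret.

### 4.1 Sketch of the Proof of Theorem 1

A consistent policy needs about $\log t$ nats of evidence against $\theta+u$ by time $t$. Exploitation supplies $t\|u\|_\Sigma^2/2$. The shortfall is largest near $t=\tau(u)$, where it is about $\log\tau(u)$, and exploration must cover it.

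For the upper bound, epochs with $h$ below $H$ usually end at Step 3. The first epoch beyond $H$ estimates the gaps to accuracy $h^{-1/3}$, so its plan falls short by $O(h^{2/3})$ nats. Frame $0$ supplies order $h^{3/4}$ nats against every alternative. With high probability that epoch therefore never ends. Formally, Theorem 1 follows from Theorem 2 below (Appendix E).

## 5 Analysis: General Context Arrivals

Rare contexts have two further effects. An alternative that matters only on a rare set needs less evidence, which explains the factor $q(u)$ in (1). Cheap information in a rare context cannot be bought early, which explains the restriction $\alpha_t\le t$.

**Theorem 2.** *Let Assumption 1 hold, with $\nu$ arbitrary.*

*(a) Every consistent policy, even one that knows $\nu$ and $T$, satisfies for all sufficiently small $\delta$*
$$R_T\ge G_T-C\big(\delta H+\log\varphi(\delta)+1\big).$$
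*It suffices that $\delta<\min\{\Delta,1/(2S)\}$. In particular, $R_T\ge G_T-o(H)$.*

*(b) Algorithm 1, given $\nu$, satisfies $R_T\le G_T+C(H+1)^{3/4}$.*

With $T=\infty$, this identifies the optimal bounded regret as $G_\infty+o(\log(1/\lambda))$. The proofs are in Appendices C and D.

## 6 Analysis: Unknown Context Distribution

A learner that does not know $\nu$ discovers rare contexts one at a time. It must choose its experiments before knowing which of them will also serve contexts not yet seen.

**Theorem 3.** *There is an absolute constant $A$ with the following properties.*

*(a) One consistent policy, knowing neither $\nu$ nor $T$, has $R_T\le A\sqrt d\,G_T+o(H)$ under Assumption 1.*

*(b) Let $d\ge8$, $\beta\in(0,1)$ and $T=\infty$. There is a two-armed problem with finitely many contexts, dimension at most $d$, and fixed features and parameter, together with a finite family of context distributions for each large $L$. These satisfy Assumption 1 with fixed constants, and $\lambda\asymp e^{-L}$. For every modulus $\varphi$ and all large $L$, any policy that is $\varphi$-consistent on the family has*
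$$R_\infty\ge\frac{\sqrt d}{A}\,(G_\infty+H)$$
*under some member. This remains true if the policy first sees $e^{(1-\beta)L}$ unlabeled contexts.*

Knowing $\nu$ does not change the coefficient of $\log T$ on a fixed instance with finitely many contexts. By Theorems 2 and 3, it can change the bounded regret by a factor of order $\sqrt d$. The proofs are in Appendices F and G.

## 7 Related Work

The bound of Wu et al. (2020) is polynomial in their inverse diversity parameters. Papini et al. (2021) proved a bound of order $\log^2(1/\lambda)$ for LinUCB. Neither holds $\kappa$ fixed, and neither gives a matching lower bound. The closest precedent for a logarithmic law is Degenne, Garcelon and Perchet (2018). For unstructured bandits with free observations at rate $\epsilon$, they obtain regret of order $\sum_a\log(1/\epsilon)/\Delta_a$.

Program (1) descends from Lai and Robbins (1985) and Graves and Lai (1997). The coefficient of $\log T$ was attained for linear bandits by Lattimore and Szepesvári (2017), and for finitely many contexts by Hao et al. (2020) and Tirinzoni et al. (2020). The last paper also adds a sampling budget to the program to handle unbalanced contexts. Optimality in these works refers to a fixed instance as $T\to\infty$.

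Our pattern of estimating, planning and testing follows Lattimore and Szepesvári. Doubling frames and grouped contexts appear in the analysis of Wu et al. Definition 1 uses the lenient regret of Merlis and Mannor (2021). Theorem 3 draws on online covering (Alon et al., 2009; Buchbinder and Naor, 2009; Elad, Kale and Naor, 2016), from which we take the gradual revelation of a hidden solution and the primal–dual method. The ratios in those works grow with the number of variables, which is unbounded here.

## 8 Conclusions

Diversity replaces the horizon in the Lai–Robbins bound by a separate horizon for each alternative, and program (1) gives the resulting regret. The results have limits. They assume Gaussian noise, a gap and a fixed $\kappa$. Their errors are additive, so they give the exact leading constant when $G_T$ is of order $H$. We make no claim of computational efficiency.

# Supplementary Material

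## A Preliminaries

We use four standard facts.

**(F1)** Let $W$ be a sum of independent matrices $xx^\top$ with $\|x\|\le1$, and let $\mu=\lambda_{\min}(\mathbb EW)>0$. For $\epsilon\in(0,1)$, we have $W\succeq(1-\epsilon)\mathbb EW$ except with probability $de^{-\epsilon^2\mu/2}$. This is Tropp (2012, Theorem 1.1) after whitening.

**(F2)** If the design $W$ is independent of the noise, then $Q=\|\hat\theta-\theta\|_W^2$ is conditionally chi-squared with at most $d$ degrees of freedom. Hence $\mathbb P(Q/2\ge z)\le C(1+z)^{d/2}e^{-z}$.

**(F3)** Suppose $\pi=a^*$, $\log t_k\le3h$ and $h$ is large. Except with probability $e^{-h}$, for all $u$,
$$N_k(\theta+u)\le2t_kq(u)+h^2,\qquad t_kq(u)\le2N_k(\theta+u)+h^2.$$
This follows from the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). The sets involved are unions of $K$ half-spaces with one common parameter, so they cut at most $(Ct)^d$ patterns on $t$ contexts.

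**(F4)** If the true parameter has norm at most $\sqrt{\log n}$, the instantaneous regrets $r_t$ in Step 1 satisfy $\mathbb E\sum r_t^2\le C\log^2n\le C\sqrt h$ (Abbasi-Yadkori et al., 2011, Theorem 2 and Lemma 11). Under Assumption 1, Step 1 therefore costs at most $C\sqrt h$.

The next lemma repairs a nearly feasible schedule. Put $T_0=\min\{T,\lceil64/(\lambda^2\Delta^4)\rceil\}$, so that $\log T_0\le2H+C$.

**Lemma 1.** *Consider (1) with any $g\in(0,\gamma]$ in place of $\gamma$. If a schedule $\alpha$ violates no constraint with $t\le T_0$ by more than $\xi\|u\|^2$, the value of the program is at most $\operatorname{cost}(\alpha)+C(\xi+1)$. The same holds if the violations are at most $\xi$.*

*Proof.* Only $\|u\|\ge\Delta/2$ matters, so the second claim follows from the first, and $\kappa\|u\|^2/2\ge\gamma$. Let $b=C(\xi+1)$ with $C$ large. Put $\alpha'_t=\min\{t,\alpha_t+b\}$ for $t\le T_0$, and keep $\alpha'$ constant afterwards. This adds at most $2SKb$ to the cost.

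For $t\le\min\{b,T_0\}$ we have $V_t(\alpha')\succeq\kappa tI$, and $\gamma t\ge\log(gt)$.

For $b<t\le T_0$ we have $\alpha'_t\ge(1-b/t)\alpha_t+b$, and hence $V_t(\alpha')\succeq(1-b/t)V_t(\alpha)+b\kappa I$. The slack in the constraint is at least
$$b\kappa\|u\|^2/2-\xi\|u\|^2-b(\log t)/t,$$
which is nonnegative by the choice of $b$.

For $t>T_0$, the term $t\Sigma$ alone gives $t\lambda\Delta^2/8\ge\sqrt t\ge\log t$. ∎

Taking $\alpha=0$ shows that (1) is feasible and that $G_T\le C(H+1)$.

## B Proof of Proposition 1

Condition on the pilot, and let Step 4 continue regardless of its stopping rules. Its design is independent of its noise. Let $\theta'$ be the true parameter, let $\bar q$ be the probability that $\pi(c)$ is not optimal under it, and put $z_k=t_k\bar q/2$.

A Chernoff bound gives $\mathbb P(N_k(\theta')<z_k)\le e^{-z_k/4}$. By (F2), if $z_k\ge1$ then test $k$ passes with probability at most
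$$e^{-z_k/4}+C(1+\log z_k)^{d/2}e^{-\sqrt{\log z_k}}/z_k .$$
Frame $k+1$ is played only if test $k$ passes. It contains $2z_k$ such contexts in expectation, independently of the past. Since $z_k$ doubles, the sum over $k$ is bounded by a constant depending only on $d$.

Steps 2–4 thus make at most $Ch^2$ suboptimal pulls in expectation. Because of Step 1, every epoch begun by time $t$ has $h\le2+2\log^4t$. The safeguards with $\log n<\|\theta'\|^2$ have total length bounded by a function of $\|\theta'\|$. By (F4), each other safeguard has, in expectation, at most $C\sqrt h/\delta^2$ errors of size at least $\delta$, and regret at most $(Ct\sqrt h)^{1/2}$ by time $t$. Summing over epochs proves the remaining claims. ∎

## C Proof of Theorem 2(a)

**Lemma 2.** *Let $\delta<\Delta$ and $\|\theta\|,\|\theta+v\|\le1/\delta$. Suppose that, on a set $B$ of contexts, $a^*(c)$ has gap at least $\delta$ under $\theta+v$. Let $E$ be an event determined by the contexts, with $\mathbb P(E)\ge1/2$. Then a consistent policy satisfies*
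$$\tfrac12\,\mathbb E_\theta\Big[\sum_{i\le t}\langle x(a_i,c_i),v\rangle^2\,\Big|\,E\Big]\ge\log(t\nu(B))-\delta\log t-\log(48\varphi(\delta)).$$

*Proof.* Let $\mathcal A$ be the event that at least $t\nu(B)/4$ of the first $t$ rounds have $c_i\in B$ and $a_i=a^*(c_i)$. By Chebyshev's inequality, $B$ occurs fewer than $t\nu(B)/2$ times with probability at most $4/(t\nu(B))$. Consistency and Markov's inequality then give
$$\mathbb P_\theta(\mathcal A^c)+\mathbb P_{\theta+v}(\mathcal A)\le\frac{4+8\varphi(\delta)t^\delta}{t\nu(B)}.$$
Conditioning on $E$ at most doubles this sum. By the Bretagnolle–Huber inequality, the conditional sum is at least $\frac12e^{-\mathrm{KL}}$. The contexts have the same law under both parameters, so the conditional divergence is the left side of the claim. ∎

Set $\alpha_t(a,c)=\sum_{i\le t}\mathbb P(a_i=a\mid c_i=c)$. This is a schedule of cost $R_T$, and $V_t(\alpha)$ dominates the expected design matrix.

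For $\|u\|\le1/(4\delta)$, apply Lemma 2 with $v=(1+\delta/\Delta)u$, with $B$ the set defining $q(u)$, and without conditioning. The constraint for $(t,u)$ is then violated by at most $C\delta\log t+\log(48\varphi(\delta))$. For larger $u$, the violation is at most $\log t\le16\delta^2\|u\|^2\log t$. Lemma 1 completes the proof. ∎

## D Proof of Theorem 2(b)

The proof also covers the empirical $\tilde\nu$ in the setting of Section 4. Fix an epoch with $h\ge h_0$, a large constant, and put $\epsilon=h^{-1/3}$. Call the pilot *accurate* if $\|\tilde\theta-\theta\|\le\epsilon$ and $|d\tilde\nu/d\nu-1|\le\epsilon$. By (F1), (F2) and a Chernoff bound, accuracy fails with probability at most
$$\zeta(h)=C\exp(-h^{1/12}/C).$$
An *accurate launch* is an entry into Step 4 after an accurate pilot.

### D.1 Bound the Cost of the Plan

After an accurate pilot, $\pi=a^*$ and $|\tilde H-H|\le1$. The estimated instance satisfies Assumption 1 with constants $(S+1,\Delta/2,\kappa/2)$, so its program is feasible. Hence a launch occurs if $h\ge H+1$, and only if $h\ge H-1$.

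For some $\rho=1+C\epsilon$, the gaps, costs and matrices $V_t$ of the two instances agree within a factor $\rho$. Comparing gaps gives $q(u)\le2\tilde q(\rho u)$ and $\tilde q(u)\le2q(\rho u)$. If $\alpha$ is feasible for the estimated instance with parameter $g\le1$, then
$$\tfrac12\|u\|^2_{V_t(\alpha)}\ge\rho^{-3}\cdot\tfrac12\|\rho u\|^2_{\tilde V_t(\alpha)}\ge\log^+\!\big(gtq(u)/2\big)-C\epsilon\log t.\tag{4}$$
The same holds with the two instances exchanged.

Apply the exchanged inequality to a nearly optimal schedule of the true instance, and repair it by Lemma 1. At an accurate launch, the estimated program then has value at most $\rho(G_T+1)+C\epsilon h$. Since $G_T\le Ch$, the chosen plan has true cost at most $G_T+Ch^{2/3}$. The exploration probabilities telescope, so this also bounds the expected regret of the exploratory pulls.

### D.2 Bound the Probability of Rejection

**Lemma 3.** *An accurate launch lasts until the horizon except with probability $\zeta(h)$.*

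*Proof.* Let Step 4 run without stopping. The number of exploratory pulls is a sum of independent indicators with mean at most $Ch$. It reaches $h^2$ with probability at most $e^{-h}$.

In frame $k\ge1$, the arm $\pi(c)$ has probability at least $1/K$, and $s_k\ge t_k/(4K)$. Thus $\bar W_k=\mathbb EW_k\succeq\kappa mI+V_{s_k}(\alpha)$. Its least eigenvalue $\mu_k$ is at least $\kappa m+\lambda s_k$. By (F1) and (F2),
$$W_k\succeq(1-\epsilon)\bar W_k,\qquad\|\hat\theta_k-\theta\|^2_{W_k}\le\epsilon^2\mu_k\tag{5}$$
except with probability $C\exp(-(h^{1/12}+\lambda2^k)/C)$. At most $C(H+1)\le Ch$ indices have both $t_k\le T$ and $\lambda2^k\le1$. After enlarging the constant in $\zeta$, we may therefore assume (5) whenever $t_k\le T$, and (F3) whenever it applies.

Fix $\theta'=\theta+u$ with $N_k(\theta')\ge1$, and put $z=\log N_k(\theta')$. Since $\|u\|\ge\Delta/2$, (5) gives
$$\|\hat\theta_k-\theta'\|_{W_k}\ge(1-C\epsilon)\|u\|_{\bar W_k}.$$

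Suppose $\log t_k\le3h$. Then (F3), and (4) with $g=1/h$, give
$$\tfrac12\|u\|^2_{\bar W_k}\ge\gamma m+z-Ch^{2/3}.$$
As $z\le3h$ and $m\ge h^{3/4}$, the left side of (2) is at least $z+\gamma m/2\ge f(z)$.

Suppose instead that $\log t_k>3h$. Since $t_k\le T$ and $H\le h+1$, we have $\lambda\ge e^{-h-1}\ge t_k^{-1/3}/e$. The left side of (2) is then at least $t_k^{2/3}/C\ge f(\log t_k)$. So every test passes. ∎

### D.3 Put Everything Together

Choose $h_0$ so that $\zeta(h_0)\le1/4$. By Proposition 1, the epochs with $h<h_0$ cost $C$ in total. Inaccurate pilots add at most $\sum_hCh^2\zeta(h)\le C$.

Steps 1–2 and frame $0$ cost $Ch^{3/4}$ per epoch. An epoch with $h\ge\max\{h_0,H+1\}$ is the last with probability at least $1/2$. Since $2^{3/4}<2$, these costs sum to $C(H+1)^{3/4}$ in expectation. So do the terms $Ch^{2/3}$ from D.1.

Each accurate launch costs a further $G_T$. By Lemma 3, the expected number of accurate launches is at most $1+2\zeta(\max\{h_0,H-1\})$. They contribute at most $G_T+C$. ∎

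## E Proof of Theorem 1

By Appendices C and D, it suffices to show $|F_T-G_T|\le C\log(H+2)$.

If $q(u)>0$ and $\gamma\tau(u)>1$, then $\|u\|_\Sigma^2<\gamma\le\kappa\|u\|^2/2$. Non-redundancy then gives $\sum\langle x(a,c),u\rangle^2\ge\gamma$, summed over the suboptimal pairs. Violations of size $\xi$ in the program for $F_T$ can thus be repaired at cost $C\xi$, by raising every coordinate. In particular, $F_T\le C(H+1)$.

Given a feasible schedule for (1), put $\alpha(a,c)=\nu(c)\alpha_T(a,c)$. Use the constraint at $t=\lfloor\tau(u)\rfloor$, where $t\|u\|_\Sigma^2\le1$ and $q(u)\ge p$. It shows that the violations are at most $C$. Hence $F_T\le G_T+C$.

Conversely, let $\alpha$ attain $F_T$ and put $\alpha_t(a,c)=\min\{t,\alpha(a,c)/\nu(c)\}$. For $C(H+1)\le t\le T$ the cap is inactive, and
$$\tfrac12\|u\|^2_{V_t}\ge\log(\gamma\tau(u))+t\|u\|_\Sigma^2/2\ge\log(\gamma t),$$
using $y/2\ge\log y$ when $t>\tau(u)$. Earlier constraints are violated by at most $\log(C(H+1))$. Lemma 1 gives the other inequality. ∎

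To verify (3), note that $\|u\|_\Sigma^2\asymp u_1^2+\sum_{a\ge2}\lambda_au_a^2$. Taking $u$ to be a multiple of $e_a$ slightly larger than $\Delta_ae_a$ forces $\alpha(a,1)\ge2\Delta_a^{-2}\log(1/\lambda_a)-C$.

Conversely, take $\alpha(a,1)=2\Delta_a^{-2}\log(1/\lambda_a)$. If $|u_1|\ge1/(H+2)$, or if $u$ changes the best arm outside context $1$, then $\log\tau(u)=O(\log(H+2))$. Otherwise some $u_a\ge\Delta_a-1/(H+2)$, and the violation is $O(1)$. Repairing these violations gives (3).

## F Proof of Theorem 3(a)

### F.1 Buying Information Online

Suppose that at most $J$ vectors $v_j\in\mathbb R^d$ are revealed over time, interleaved with batches of *requests* $u\in\mathbb R^d$. Weights $w\ge0$ *meet* a request if $\sum_jw_j\langle v_j,u\rangle^2\ge1$, the sum being over the vectors revealed before it.

**Lemma 4.** *There is an online rule that only increases weights and has the following property. If some $w^*$ meets all requests so far, the rule meets each batch on arrival, and $\sum_jw_j\le80\sqrt d\,(\sum_jw_j^*+J)$.*

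*Proof.* Put $r=\sqrt d$. The rule maintains *slots*. A slot records the convex hull $\mathcal K$ of the matrices $v_jv_j^\top$ revealed before it opens. Its matrices are restricted to the span of those vectors, which has dimension $d'\le d$. Let $M_0$ maximize the determinant on $\mathcal K$. For a load $Y\succeq0$, initially zero, define
$$\Psi(Y)=\max_{M\in\mathcal K}\big\{\langle Y,M\rangle+\log\det(M+rM_0)-\log\det(rM_0)\big\}.$$
Then $\Psi(Y)\ge\max_{M\in\mathcal K}\langle Y,M\rangle$. At $Y=0$ the maximizer is $M_0$, so $\Psi(0)\le d/r=r$.

Let $M$ be the maximizer at $Y$, and put $X=M+rM_0$. We claim that
$$Z\succeq0,\ \langle Z,X\rangle\le\tfrac12\quad\Longrightarrow\quad\Psi(Y+Z)\le\Psi(Y)+1.\tag{6}$$
For $M'\in\mathcal K$, optimality gives $\langle Y+X^{-1},M'-M\rangle\le0$. Put $B=X^{-1/2}(M'+rM_0)X^{-1/2}$ and $Z'=X^{1/2}ZX^{1/2}$. The objective at $(Y+Z,M')$ exceeds $\Psi(Y)$ by at most
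$$\log\det B-\operatorname{tr}((I-Z')B)+d'\le-\log\det(I-Z')\le-\log(1-\operatorname{tr}Z')\le1 .$$

To *buy* a multiple of a matrix in $\mathcal K$ means to add the corresponding weights to $w$. While some request $u$ of the current batch is unmet, advance a clock and increase the load of every slot at rate $uu^\top$. There are two kinds of events.

- At each positive multiple of $r$, open a slot and buy $4(r+1)M_0$.
- When the load $Z$ added since a slot last computed $M$ reaches $\langle Z,X\rangle=1/2$, *refresh* the slot: recompute $M$ and $X$, and buy $4M$.

Let $z$ be the clock value. The purchases dominate $4\sum X$, summed over slots, so an unmet request has $\sum u^\top Xu\le1/4$. There are thus at most $z/2$ refreshes, and $\sum_jw_j\le10z$.

To bound $z$, place $\lceil w_j^*\rceil$ copies of $v_j$ in a queue when $v_j$ is revealed. Each new slot takes one copy, if there is one. The number of copies is at most $P=\sum_jw_j^*+J$, so the queue is nonempty for clock time at most $r(P+1)$.

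While the queue is empty, the assigned copies satisfy $\sum\langle v,u\rangle^2\ge1$. That time is therefore at most $\sum v^\top Yv\le\sum\Psi(Y)$, summed over the slots holding a copy. By (6), this is at most $P(r+1)+z/2$. Hence $z\le8rP$. The bound holds at every moment, so each batch is finished after finitely many events. ∎

### F.2 The Policy

Modify Algorithm 1 as follows. Let $h=3!,4!,5!,\dots$ and $m=\lceil h/\log h\rceil$, and omit Step 3.

Partition the pairs of vectors in the unit ball into $J\le(C\log h)^{2d}$ cells of diameter at most $1/\log h$. A context *offers* cell $j$ if $(x(a,c),x(\pi(c),c))$ lies in it for some $a\ne\pi(c)$. At the first offer in Step 4, record that arm's feature $x_j$ and estimated gap $g_j$.

After frame $0$, even rounds pull $\pi(c)$. Let $U_k$ be the design of frame $0$ and of the even rounds through frame $k$. After each frame with $t_k\le e^h$, raise targets $b_j$, initially zero, so that
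$$\|u\|_{U_k}^2+\sum_jb_j\langle x_j,u\rangle^2\ge100\log^+N_k(\tilde\theta+2u)\quad\text{for all }u.\tag{7}$$
For this, use Lemma 4 with $v_j=x_j/\sqrt{g_j}$ and $w_j=g_jb_j$. Each $u$ for which the first term falls short gives a request after rescaling.

An odd round explores an offered cell that has had fewer than $b_j$ exploratory pulls, if there is one, and otherwise pulls $\pi(c)$. The epoch also ends if some $g_j=0$, or if the rule fails to meet (7) with $\sum_j\lceil b_j\rceil<h^2$.

The design still ignores the rewards of Step 4, and every epoch begun by time $t$ has $h\le6+\log^8t$. So Proposition 1 continues to hold.

### F.3 Bound the Regret over One Epoch

Let $h$ be large, put $\Lambda=e^{\sqrt h}$, and let $p_j$ be the probability that cell $j$ is offered. Consider the $O(h)$ frames with $t_k\le\min\{T,e^h\}$. By (F1)–(F3) and binomial tail bounds, the following hold except with probability $Ce^{-\sqrt h/C}$.

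1. We have $\|\tilde\theta-\theta\|\le\Delta/8$, $W_0\succeq\kappa mI/2$, and $U_k\succeq t_k\Sigma/16$ for $k\ge1$.
2. The inequalities (F3) hold.
3. Each cell with $p_j>0$ is first offered between rounds $1/(\Lambda p_j)$ and $\Lambda/p_j$. Each frame with $t_k\ge\Lambda/p_j$ offers it in at least $h^2$ odd rounds.

On this event $\pi=a^*$, and comparing gaps gives
$$N_k(\theta+u)\le N_k(\tilde\theta+2u)\le N_k(\theta+4u).$$

**Cost.** Let $T'=\min\{T,\lfloor e^h\rfloor\}$. Take a feasible schedule $\alpha$ for horizon $T'$ with cost at most $G_{T'}+1\le Ch$. Let $\bar\alpha_j$ be its total expected number of pulls in cell $j$. Fix $k$, and put $s=\lfloor t_k/\Lambda^2\rfloor$. If $N_k(\tilde\theta+2u)\ge1$, then $\|u\|\ge\Delta/8$ and
$$\log^+N_k(\tilde\theta+2u)\le\log^+(\gamma sq(4u))+C\sqrt h\le8\|u\|^2_{V_s(\alpha)}+C\sqrt h.$$
A cell not yet offered has $p_j\le\Lambda/t_k$, so it carries mass at most $K/\Lambda$ in $\alpha_s$. Therefore
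$$V_s(\alpha)\preceq s\Sigma+2\sum_{j\text{ offered}}\bar\alpha_jx_jx_j^\top+C\frac{h}{\log^2h}I.$$
For large $h$, half of $U_k$ absorbs $800s\Sigma$. The other half absorbs both error terms, which are $o(m)$. Hence $b^*=1600\bar\alpha$ satisfies every constraint (7).

True gaps in cell $j$ are within a factor $2$ of $g_j$. By Lemma 4, exploration costs at most $A'\sqrt d\,G_{T'}+CJ$, with $A'$ absolute, and $\sum_j\lceil b_j\rceil\le Ch$. Adding the other steps and the exceptional event, the epoch has expected regret at most
$$A'\sqrt d\,G_{T'}+Cm.\tag{8}$$

**Rejection.** Suppose now that $h\ge3H+3$. Fix $\theta'=\theta+u$ with $N_k(\theta')\ge1$, and put $z=\log N_k(\theta')$.

If $\Lambda^2m\le t_k\le e^h$, let $i$ be the largest index with $t_i\le t_k/\Lambda^2$. A cell offered by time $t_i$ has $p_j\ge\Lambda/t_k$, so frame $k$ offers it in at least $h^2$ odd rounds. Not all of these are exploratory, so its target $b_j$ from frame $i$ has been met. Thus
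$$W_k\succeq\tfrac14W_0+\tfrac12\Big(U_i+\sum_jb_jx_jx_j^\top\Big),$$
where another $W_0/4$ has absorbed the discretization error. By (F3), $z\le\log^+N_i(\theta')+C\sqrt h$. Then (7) gives
$$\|u\|^2_{W_k}\ge50z+m/C.$$

If $t_k<\Lambda^2m$, then $z\le C\sqrt h$, and $W_0$ alone gives the same inequality. If $e^h<t_k\le T$, then $\lambda\ge t_k^{-1/3}$. In that case (F1), applied to $U_k$, gives $\|u\|^2_{W_k}\ge50z+t_k^{2/3}/C$, except with probability $d\exp(-t_k^{2/3}/C)$.

By (F2) and a union bound, $\|\hat\theta_k-\theta\|_{W_k}\le\|u\|_{W_k}/2$ for all these $k$ and $u$, except with probability $Ce^{-\sqrt h/C}$. The left side of (2) is then at least $\|u\|_{W_k}^2/8\ge6z+1\ge f(z)$. So the epoch is the last, except with probability $Ce^{-\sqrt h/C}$.

### F.4 Put Everything Together

Let $h^*=j!$ be the first sufficiently large epoch parameter with $h^*\ge3H+3$. Later epochs contribute at most $C$ in expectation.

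Since $G_{T'}\le G_T$, bound (8) shows that epoch $h^*$ and its predecessor contribute at most $2A'\sqrt d\,G_T+Ch^*/\log h^*$. Earlier epochs contribute at most $C(j-2)!$, because $G_{T'}\le Ch$. Finally, $(j-1)!=O(H)$ and $j/\log j!\to0$, so both error terms are $o(H)$. ∎

## G Proof of Theorem 3(b)

### G.1 The Construction

Let $D=\lfloor\sqrt{d/2}\rfloor\ge2$ and $\ell=\lceil\log_2D\rceil$. For a word $\omega\in\{0,1\}^{D+\ell-1}$ and $k\le D$, let $\omega[k]=(\omega_k,\dots,\omega_{k+\ell-1})$. Take orthonormal vectors $e_0$ and $e_{k,w}$, for $k\le D$ and $w\in\{0,1\}^\ell$. There are at most $2D^2\le d$ of them. Let $\theta=e_0$.

There are three kinds of contexts, $n$ in all. Put $\Delta=\beta2^{-D}/n$ and $\rho_k^2=\Delta2^{k-D}$.

| Context | Best feature | Other feature | Gap |
|---|---|---|---|
| probe $(\omega',\sigma)$, for each word $\omega'$ and $\sigma\in\{\pm1\}^D$ | $e_0$ | $\sum_k\sigma_ke_{k,\omega'[k]}$ | $1$ |
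| query $(k,w)$ | $e_0$ | $(1-\Delta)e_0+\rho_ke_{k,w}$ | $\Delta$ |
| diverse $(k,w)$ | $e_0+e_{k,w}$ | $0$ | $1$ |

Under $\nu_\omega$, the $k$-th *active* query $(k,\omega[k])$ has probability $\exp(-(1-\beta2^{-k})L)$. Every other query and every diverse context has probability $e^{-L}$. The probes share the remaining mass equally.

The probes make the features non-redundant uniformly in $L$, and $\lambda\asymp e^{-L}$. Dividing the features by $\sqrt D$ and multiplying $\theta$ by $\sqrt D$ gives Assumption 1. We compute in the unscaled coordinates.

### G.2 Bound the Benchmark

Schedule $3L$ suboptimal pulls in every probe, as early as the cap allows. Add $3nL$ more, spread equally over the probes $(\omega,\sigma)$. Averaging over the signs, the extra pulls contribute $3nL\sum_ke_{k,\omega[k]}e_{k,\omega[k]}^\top$. The total cost is at most $6nL$.

As there are only $n$ contexts, it suffices to check that
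$$\tfrac12\|u\|_{V_t}^2\ge\log(t\nu_\omega(c))-O(\log L)$$
whenever $u$ changes the best arm in $c$. This is trivial for $t\le L^2$.

For $L^2<t\le e^L$, all the pulls have been scheduled. Either $t\Sigma$ suffices, or $\langle u,e_0\rangle=o(1)$. In the latter case there are three possibilities.

- If $c$ is a probe, its own pulls give $(3/2-o(1))L\ge\log t$.
- If $c$ is the $k$-th active query, the extra pulls give $(3/2-o(1))nL\Delta^2/\rho_k^2\ge\beta2^{-k}L\ge\log(t\nu_\omega(c))$.
- For any other $c$, we have $t\nu_\omega(c)\le1$.

Beyond $t=e^L$, the term $t\Sigma$ adds $\Omega(te^{-L}-1)$ to the left side, while the right side grows by $\log(te^{-L})$. Lemma 1 now gives $G_\infty\le6nL+O(\log L)$. Thus $G_\infty+H\le7nL$ for large $L$.

### G.3 Bound the Regret from Below

Let $\tau_0=0$ and $\tau_k=\lfloor\exp((1-\beta2^{-k-1})L)/L\rfloor$. Stage $k\le D$ consists of the rounds in $(\tau_{k-1},\tau_k]$.

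Let $E$ be the event that all unlabeled contexts are probes, and that each stage $k$ contains only probes and the first $k$ active queries. A union bound gives $\mathbb P(E)\to1$. All expectations below are conditional on $E$.

Apply Lemma 2 at $t=\tau_k$, with $B$ the $k$-th active query, $v=(2\Delta/\rho_k)e_{k,\omega[k]}$, and a sufficiently small fixed $\delta$. For large $L$, the information is at least $\beta2^{-k-2}L$.

A suboptimal pull in a probe with $\omega'[k]=\omega[k]$ supplies $2\beta2^{-k}/n$. A suboptimal pull in the query itself supplies $\rho_k^2\le\Delta$ times as much. No other pull contributes on $E$. Let $M_k$ and $O_k$ count these two kinds of pulls up to time $\tau_k$. Then
$$\mathbb E[M_k+\Delta O_k]\ge nL/8.\tag{9}$$

Now draw $\omega$ uniformly. Given $E$, the history through stage $j$ is independent of the bits of $\omega$ after position $j+\ell-1$. A probe pulled in stage $j$ therefore matches window $k\ge j$ with probability at most $2^{-\min\{k-j,\ell\}}$. These probabilities sum over $k$ to at most $2+D2^{-\ell}\le3$.

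Summing (9) over $k$ shows that the conditional regret, averaged over $\omega$, is at least $DnL/24$. For large $L$ and some $\omega$, it follows that
$$R_\infty\ge\frac{DnL}{25}\ge\frac{D}{175}\,(G_\infty+H).\qquad\blacksquare$$
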